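# An Inertial Viscosity Method with the Optimal Order of Projections for Monotone Hölder Variational Inequalities and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh and Chandok studied the strong convergence of an inertial viscosity method, with one projection per iteration, to a common solution of an inverse strongly monotone variational inequality and a countable family of fixed point problems. We determine the order of the *total* number of projections needed for such problems when a common solution exists. Our algorithm uses no constant of the monotone mapping $K$. It converges strongly for an arbitrary countable family of nonexpansive mappings whenever $K$ is uniformly continuous on bounded sets. Suppose moreover that $\|Ka-Kb\|\le L\langle Ka-Kb,a-b\rangle^{\theta}\|a-b\|^{\alpha}$ on the whole Hilbert space, where $\theta,\alpha\ge0$ and $0<2\theta+\alpha\le1$. Then the algorithm reduces both residuals to $\varepsilon$ with $O(\varepsilon^{-2(1-\theta)})$ projections onto the feasible set, and with $O(\varepsilon^{-(1-\theta)})$ projections when there is no fixed point constraint. In infinite dimension both orders are optimal for every $(\theta,\alpha)$, even among randomized methods that know all the mappings completely.

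## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $K:H\to H$. We write $VI(C,K)$ for the set of $a\in C$ such that
$$\langle Ka,b-a\rangle\ge0\quad\text{for all }b\in C.$$
Given nonexpansive mappings $U_1,U_2,\dots$ on $H$, we look for a point of
$$F=VI(C,K)\cap\bigcap_{i\ge1}\operatorname{Fix}(U_i).$$

The projection $P_C$ can be the most expensive operation in a method for this problem. Korpelevich's method [2] uses it twice per iteration, and the methods of Tseng [3] and Censor et al. [4] use it once. Common solutions for inverse strongly monotone (ism) mappings were studied by Takahashi and Toyoda [5] and Iiduka and Takahashi [6]. Viscosity terms, which select a particular solution, go back to Moudafi [7] and Marino and Xu [8]. Strong convergence is also known for monotone mappings that are Lipschitz [9] or uniformly continuous [10], and for countable systems of problems [11].

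Singh and Chandok [1, Theorem 10] consider the iteration
$$a_{n+1}=\omega_n\rho g(a_n)+(I-\omega_nG)U_nP_C(c_n-\kappa_nKc_n),$$
where $c_n$ is an inertial extrapolation of $a_n$. They assume that $K$ is $\tau$-ism, that $\kappa_1<2\tau$, that $\{U_n\}$ satisfies the AKTT-condition of [12], and that $\sum|\omega_{n+1}-\omega_n|<\infty$. They ask for fast methods with the minimum number of projections, and whether inverse strong monotonicity can be substantially weakened. A count per iteration does not settle the first question, because it says nothing about the number of iterations.

Total counts are known for the variational inequality alone. A residual of size $\varepsilon$ is reached with $O(1/\varepsilon)$ evaluations and projections for ism mappings (Diakonikolas [13]) and for monotone Lipschitz mappings (see Cai and Zheng [14]). The work closest to ours uses fewer projections than evaluations. Thekumparampil et al. [15] minimize a Lipschitz convex function with $O(1/\varepsilon)$ projections, and leave the lower bound for their problem open. Zhang et al. [16], extending ProxSkip [17], obtain an expected count $O((\tau\mu)^{-1/2}\log(1/\varepsilon))$ for mappings that are $\tau$-ism and $\mu$-strongly monotone, with known constants. After regularization this gives $\varepsilon^{-1/2}$, up to a logarithm, for an ism variational inequality, so we do not claim that particular exponent as new. The lower bounds we know of hide the mapping from the method [18] or give it a weaker oracle for the set [19].

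We treat the two questions of [1] together. The highlights are as follows; throughout, $F\ne\emptyset$.

(i) We obtain strong convergence to the viscosity solution for every monotone $K$ that is uniformly continuous on bounded sets. We need no AKTT-condition, no condition on the variation of $\{\omega_n\}$, and no constant of $K$ (Theorem 7).

(ii) We consider mappings of type $(\theta,\alpha)$, a scale that contains the ism mappings ($\theta=1/2$) and all monotone Hölder mappings ($\theta=0$). Without knowing the type, the same algorithm finds an $\varepsilon$-solution with $O(\varepsilon^{-2(1-\theta)})$ projections, or $O(\varepsilon^{-(1-\theta)})$ if every $U_i=I$ (Theorem 8).

(iii) In $\ell^2$, no deterministic or randomized method has a better worst-case order for any type, even with unlimited access to $K$ and the $U_i$ (Theorem 10 and Corollary 11).

Several ingredients are borrowed. The outer step is the hybrid projection-proximal step of Solodov and Svaiter [20], and the $U_i$ are combined as in Bruck [21]. The inner step is Halpern's iteration for the Douglas–Rachford mapping, as in [22, 23]. Our sequence of shrinking step sizes is similar in spirit to recursive regularization [24]. The lower bound uses a chain construction, as in [18], and the device of making an oracle insensitive to small inner products [25].

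Section 2 collects the tools. Section 3 contains the algorithm and its analysis. Section 4 constructs the worst-case examples, and Section 5 gives applications.

## 2. Preliminaries

Let $N_C$ be the normal cone mapping of $C$. We use the following standard facts [26].

We have $y=P_Cx$ if and only if $x-y\in N_Cy$. Hence, for any mapping $A$ and $\kappa>0$,
$$\|b-P_C(b-\kappa Ab)\|\le\kappa\|Ab+u\|\qquad(b\in C,\ u\in N_Cb).\tag{1}$$

If $A:H\to H$ is monotone and continuous, then $A$ and $A+N_C$ are maximal monotone. Their resolvents are everywhere defined and firmly nonexpansive, and their graphs are sequentially weak-strong closed. The zero set of $A+N_C$ is the closed convex set $VI(C,A)$. It is a singleton if $A$ is strongly monotone.

A mapping $A$ is $\tau$-ism if $\langle Aa-Ab,a-b\rangle\ge\tau\|Aa-Ab\|^2$ for all $a,b$. If $U$ is nonexpansive, then $I-U$ is $\frac12$-ism and demiclosed at $0$.

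**Definition 1.** Let $\theta,\alpha\ge0$ and $0<2\theta+\alpha\le1$. A monotone mapping $K:H\to H$ is of *type $(\theta,\alpha)$ with constant $L$* if
$$\|Ka-Kb\|\le L\langle Ka-Kb,a-b\rangle^{\theta}\|a-b\|^{\alpha}\qquad(a,b\in H),$$
with the convention $0^0=1$.

Type $(\frac12,0)$ means $L^{-2}$-ism. Type $(\theta,0)$ is the same inequality with $\|Ka-Kb\|^{1/\theta}$ in place of the square. Type $(0,\alpha)$ means monotone and $\alpha$-Hölder. By the Cauchy–Schwarz inequality, a mapping of type $(\theta,\alpha)$ is Hölder continuous with exponent $(\theta+\alpha)/(1-\theta)\in(0,1]$.

Fix weights $\lambda_i>0$ with $\sum_i\lambda_i=1$, and put
$$\operatorname{res}(a)=\|a-P_C(a-Ka)\|,\qquad \operatorname{fix}(a)=\Big(\sum_i\lambda_i\|a-U_ia\|^2\Big)^{1/2}.$$
The set $F$ is exactly where both vanish. We call $a$ an *$\varepsilon$-solution* if both are at most $\varepsilon$.

**Lemma 2** (see [27]). *Let $V_n\ge0$ and $V_{n+1}\le(1-s_n)V_n+s_n\xi_n$ for large $n$, where $s_n\in(0,1)$, $\sum s_n=\infty$ and $\limsup\xi_n\le0$. Then $V_n\to0$.*

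The next estimate is of the kind proved by Lieder [28] and, for points that are not fixed, by Park and Ryu [29]. We prove it with the potential used in [13].

**Lemma 3.** *Let $T:H\to H$ be nonexpansive and $z_{k+1}=(z_0+(k+1)Tz_k)/(k+2)$. For all $w\in H$ and $k\ge1$,*
$$\|z_k-w\|\le\|z_0-w\|+\frac k2\|w-Tw\|,\qquad \|z_k-Tz_k\|\le\|w-Tw\|+\frac{4\|z_0-w\|}{k}.$$

*Proof.* The first inequality follows by induction from $\|Tz_k-w\|\le\|z_k-w\|+\|w-Tw\|$.

Put $g_k=z_k-Tz_k$, $u_k=z_0-z_k$ and $\phi_k=k\|g_k\|^2-2\langle g_k,u_k\rangle$. Then
$$z_{k+1}-z_k=\frac{u_{k+1}}{k+1}-g_k=\frac{u_k-(k+1)g_k}{k+2}.$$
In the inequality $2\langle g_{k+1}-g_k,z_{k+1}-z_k\rangle\ge\|g_{k+1}-g_k\|^2$, pair the first expression with $g_{k+1}$ and the second with $g_k$. This gives $\phi_{k+1}/(k+1)\le\phi_k/(k+2)$. Since $\phi_0=0$, we get $\phi_k\le0$, and so $\|g_k\|\le2\|u_k\|/k$. Finally, the first inequality gives $\|u_k\|\le2\|z_0-w\|+\frac k2\|w-Tw\|$. □

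Unconstrained equations will be solved by the extragradient method [2] with the usual backtracking. It uses no projection.

**Lemma 4.** *Let $\Phi:H\to H$ be $1$-strongly monotone and uniformly continuous on bounded sets, and let $e>0$. Start with $x=x_0$ and $h=1/4$, and repeat the following step while $\|\Phi x\|>e$. Put $x'=x-h\Phi x$. If $\|\Phi x'-\Phi x\|>\frac12\|\Phi x\|$, halve $h$; otherwise replace $x$ by $x-h\Phi x'$.*

*This process stops. If $\Phi$ is $\ell$-Lipschitz, it uses $O(\ell\log(2+\ell\|\Phi x_0\|/e))$ evaluations.*

*Proof.* Let $\Phi\bar x=0$. An accepted step $x^+=x-h\Phi x'$ satisfies
$$\begin{aligned}\|x^+-\bar x\|^2&=\|x-\bar x\|^2-2h\langle\Phi x',x'-\bar x\rangle-\|x-x'\|^2+\|x^+-x'\|^2\\&\le\|x-\bar x\|^2-2h\|x'-\bar x\|^2-\tfrac34\|x-x'\|^2\le(1-h)\|x-\bar x\|^2.\end{aligned}$$
Since $\Phi$ is bounded on bounded sets, all the points $x,x'$ lie in a bounded set. By uniform continuity, $h$ is halved only finitely often while $\|\Phi x\|>e$. An infinite run would therefore give $x\to\bar x$ and $\Phi x\to0$, which is impossible.

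In the Lipschitz case we always have $h\ge1/(4\ell)$. The count follows from $\|x-\bar x\|\le\|\Phi x\|\le\ell\|x-\bar x\|$. □

## 3. Main Results

We make the following assumptions.

(A1) Each $U_i:H\to H$ is nonexpansive.

(A2) $K:H\to H$ is monotone and uniformly continuous on bounded sets.

(A3) $F\ne\emptyset$.

(A4) $G$ is a self-adjoint linear operator with $\|G\|\le1$ and $\langle Ga,a\rangle\ge\bar\rho\|a\|^2$, where $\bar\rho>0$.

(A5) $g:H\to H$ is a $t$-contraction, $\rho>0$, and $\nu:=\bar\rho-\rho t>0$.

(A6) $\omega_n\in(0,1)$, $\omega_n\to0$, $\sum\omega_n=\infty$, $\varepsilon_n>0$ and $\varepsilon_n/\omega_n\to0$.

Self-adjointness gives the estimate $\|I-\omega_nG\|\le1-\omega_n\bar\rho$ of [8], on which [1] also relies. Since $G-\rho g$ is strongly monotone and Lipschitz, there is a unique $p\in F$ with
$$\langle\rho g(p)-Gp,a-p\rangle\le0\qquad(a\in F).\tag{2}$$

Choose nondecreasing integers $\ell_n$ with $\sum_{i>\ell_n}\lambda_i\le2^{-n-3}\min\{\omega_n,\varepsilon_n\}$, and put
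$$M_n=K+\sum_{i\le\ell_n}\lambda_i(I-U_i),\qquad \eta_j=\frac{j+1}{16(j+2)},\qquad \sigma_j=\frac1{16(j+1)(j+2)}.$$
Thus $\ell_n\to\infty$, $\eta_0=\sigma_0=1/32$, and $\eta_j=\eta_{j-1}+\sigma_j<1/16$.

The following procedure divides a bound on the residual by eight. Its first level reduces the residual using a large step size. The later levels bring the point where $A$ is evaluated close to $C$, with little loss in the residual.

> **Procedure Reduce$(A,b,r)$.** For $N=1,2,4,\dots$ run the following *trial*, abandoning it if it asks for more than $2^{10}N$ projections. Set $x=b$, and perform the *levels* $j=0,1,\dots$ with $\kappa=\kappa_j=2^{-j}/N$.
>
> **(a)** Set $x_0=x$, $z_0=x_0+\kappa Ax_0$ and $k=0$.
>
> **(b)** Compute $y_k=P_C(x_k-\kappa Ax_k)$. If $\|x_k-y_k\|\le\kappa\eta_jr$, go to (d).
>
> **(c)** Set $z_{k+1}=\big(z_0+(k+1)(y_k+\kappa Ax_k)\big)/(k+2)$. By Lemma 4, started at $x_0$, find $x_{k+1}$ with
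> $$\|x_{k+1}+\kappa Ax_{k+1}-z_{k+1}\|\le\frac{\kappa\sigma_jr}{4(k+2)}.$$
> Increase $k$ by one and go to (b).
>
> **(d)** Set $x=x_k$, $y=y_k$ and $u=(x-y)/\kappa-Ax\in N_Cy$. If $\|Ay+u\|\le r/8$, return $(y,u)$. Otherwise pass to the next level.

> **Algorithm 1.**
>
> **Initialization:** Take $a_0,a_1\in H$. Set $b_0=P_C(a_1-Ka_1)$, $u_0=a_1-Ka_1-b_0$ and $n=1$.
>
> **Step 1:** Choose $\gamma_n\ge0$ with $\gamma_n\|a_n-a_{n-1}\|\le\varepsilon_n$. Set
> $$c_n=a_n+\gamma_n(a_n-a_{n-1}),\qquad r_n=2^n\|M_nb_{n-1}+u_{n-1}\|+\|b_{n-1}-a_n\|.$$
>
> **Step 2:** Let $A_nx=2^nM_nx+x-c_n$. Compute $(b_n,2^nu_n)=\mathrm{Reduce}(A_n,b_{n-1},r_n+\varepsilon_n)$ and $v_n=M_nb_n+u_n$.
>
> **Step 3:** Set $d_n=c_n-\max\{0,\langle v_n,c_n-b_n\rangle\}\,v_n/\|v_n\|^2$, with $d_n=c_n$ if $v_n=0$, and
> $$a_{n+1}=\omega_n\rho g(a_n)+(I-\omega_nG)d_n.$$
> Increase $n$ by one and go to Step 1.

**Remark 5.** Besides the AKTT-condition, [1, Theorem 10] tacitly needs a condition such as $\operatorname{Fix}(\lim U_n)=\bigcap\operatorname{Fix}(U_n)$. Take $C=H=\mathbb R$, $K=0$, $U_1=0$, $U_n=I$ for $n\ge2$, $G=I$ and $\rho g\equiv1$. The iterates of [1] then tend to $1$, although $F=\{0\}$. Algorithm 1 needs neither condition.

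We first analyze the procedure.

**Proposition 6.** *Let $A:H\to H$ be $1$-strongly monotone and uniformly continuous on bounded sets. Let $b\in C$ and $r>0$ satisfy $\operatorname{dist}(0,Ab+N_Cb)\le r$.*

*(i) Reduce$(A,b,r)$ stops after finitely many operations.*

*(ii) Suppose that $\Lambda\ge1$, $0<\beta\le1$, and that for all $x,y\in H$ and $0<s\le1$,*
$$\|Ax-Ay\|\le\Lambda rs^{\beta}\Big(1+\frac{\|x-y\|}{sr}+\frac{\langle Ax-Ay,x-y\rangle}{sr^2}\Big).\tag{3}$$
*Then at most $2^{12}c_\beta\Lambda$ projections are used, where $c_\beta=25\sum_{j\ge0}2^{-j\beta}\sigma_j^{-2}<\infty$.*

*(iii) If $A$ is $\ell$-Lipschitz, then $A$ is evaluated $O(\ell\log^2(2\ell))$ times.*

*Proof.* Replacing $A$ by $A(r\,\cdot)/r$, $C$ by $C/r$ and $b$ by $b/r$, we may assume $r=1$.

*The length of a level.* The Douglas–Rachford mapping
$$T=\tfrac12\big(I+(2P_C-I)(2(I+\kappa A)^{-1}-I)\big)$$
is firmly nonexpansive, so $T$ and $I-T$ are nonexpansive. For every $x$,
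$$(I-T)(x+\kappa Ax)=x-P_C(x-\kappa Ax).$$
Put $\hat z_k=x_k+\kappa Ax_k$, so that $T\hat z_k=y_k+\kappa Ax_k$. Let $\bar z_k$ be the exact iterates of Lemma 3 started at $z_0$. By induction, step (c) gives
$$\|\hat z_k-\bar z_k\|\le\kappa\sigma_j/4,\qquad\|z_k-\bar z_k\|\le\kappa\sigma_j/4.\tag{4}$$

Suppose that $w\in C$ satisfies
$$\operatorname{dist}(0,Aw+N_Cw)\le\eta_j-\sigma_j/2.\tag{5}$$
Apply Lemma 3 with the point $w+\kappa Aw$. Together with (1) and (4), it yields
$$\|x_k-y_k\|\le\kappa\Big(\eta_j-\frac{\sigma_j}4\Big)+\frac4k\big(\|x_0-w\|+\kappa\|Ax_0-Aw\|\big).$$
Hence the number of projections at level $j$ is at most
$$2+\frac{16}{\sigma_j}\Big(\frac{\|x_0-w\|}{\kappa_j}+\|Ax_0-Aw\|\Big).\tag{6}$$

*Level $0$ and part (i).* Let $VI(C,A)=\{x^*\}$. The assumption on $b$ and monotonicity of $N_C$ give
$$\|b-x^*\|^2\le\langle Ab-Ax^*,b-x^*\rangle\le\|b-x^*\|,$$
so all three quantities are at most $1$. By (6) with $w=x^*$, level $0$ uses at most
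$$2+512\,(N+\|Ab-Ax^*\|)\tag{7}$$
projections. For large $N$ it is therefore completed.

For large $N$, its final points satisfy $\|x-y\|\le1/(32N)$ and, by Lemma 3 and (4),
$$\|x-x^*\|\le\|\hat z_k-(x^*+\kappa Ax^*)\|\le3.$$
Uniform continuity then gives $\|Ax-Ay\|\le1/16$ for large $N$. In that case $\|Ay+u\|\le\eta_0+1/16<1/8$, and the procedure returns. This proves (i).

*Part (ii).* It suffices to show that a trial with $N\ge c_\beta\Lambda$ returns. Indeed, the last trial then has $N\le2c_\beta\Lambda$, and the budgets form a geometric sequence. Fix such an $N$ and put $\Lambda_j=2^{-j\beta}\Lambda$. By (3),
$$\|Ax-Ay\|\le\Lambda_j\big(1+2^j\|x-y\|+2^j\langle Ax-Ay,x-y\rangle\big)\qquad(x,y\in H).\tag{8}$$
In particular, $\|Ab-Ax^*\|\le3\Lambda$.

At the end of level $j$ we have $\|x-y\|\le2^{-j}/(16N)$. Since $\Lambda_j\le N$, (8) gives
$$\|Ax-Ay\|\le\tfrac{17}{16}\Lambda_j+\tfrac1{16}\|Ax-Ay\|.$$
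Thus $\|Ay+u\|\le\frac1{16}+2\Lambda_j$, and the procedure returns if $\Lambda_j\le1/32$. Consequently a level $j\ge1$ is entered only if $\Lambda_j>1/64$.

Consider such a level, and let $x,y$ be the final points of level $j-1$. The vector $v=(x-y)/(2\kappa_j)$ satisfies $v-Ax\in N_Cy$ and $\|v\|\le\eta_{j-1}$. We construct a point $w$ near $x$ that satisfies (5). Put
$$s=\frac{20\kappa_j\Lambda_j}{\sigma_j},\qquad w=\big(I+s(A+N_C)\big)^{-1}y,\qquad w'=\frac{y-w}s\in Aw+N_Cw.$$
The choice of $N$ gives $s\le2^{-j}$. Write $a=\|w'\|$ and $m=\langle Ax-Aw,x-w\rangle\ge0$.

Monotonicity of $N_C$ gives $\langle v-Ax-w'+Aw,y-w\rangle\ge0$. Since $y-w=sw'=x-w-2\kappa_jv$, it follows that
$$sa^2+m\le s\eta_{j-1}a+\frac{\kappa_j}8\|Ax-Aw\|.\tag{9}$$
Also $\|x-w\|\le\kappa_j/8+sa\le2^{-j}(1+a)$, so (8) gives
$$\|Ax-Aw\|\le\Lambda_j(2+a+2^jm).\tag{10}$$
Insert (10) into (9), and use $\kappa_j\Lambda_j=s\sigma_j/20$ and $2^js\le1$. We obtain
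$$a^2+\frac m{2s}\le\eta_{j-1}a+\frac{\sigma_j}{160}(2+a).\tag{11}$$

If $a>\eta_{j-1}$, then $a>1/32$ and $2+a\le65a$, so (11) gives $a\le\eta_{j-1}+\sigma_j/2$. Hence in all cases $a\le\eta_j-\sigma_j/2<1/16$, and (5) holds. Now (11) gives $m\le s/2$, and (10) gives $\|Ax-Aw\|\le3\Lambda_j$. Since $\Lambda_j>1/64$ and $\sigma_j\le1/96$,
$$\frac{\|x-w\|}{\kappa_j}+\|Ax-Aw\|\le\frac18+\frac{5\Lambda_j}{4\sigma_j}+3\Lambda_j\le\frac{3\Lambda_j}{2\sigma_j}.$$

By (6), level $j$ uses at most $25\Lambda_j/\sigma_j^2$ projections. All levels $j\ge1$ together therefore use at most $c_\beta\Lambda\le N$. By (7), the trial needs at most $2+512(N+3\Lambda)+N\le2^{10}N$ projections. It is not abandoned, and it returns because $\Lambda_j\to0$.

*Part (iii).* Here (3) holds with $\Lambda=\ell$ and $\beta=1$. So there are $O(\log2\ell)$ trials, each with $N=O(\ell)$.

Every level starts with $\|x_0-y_0\|\le\kappa_j$. For $j=0$ this is (1). For $j\ge1$, with $x,y,v$ as above, we have $y=P_C(y+\kappa_j(v-Ax))$. Hence $\|y_0-y\|\le\kappa_j\|v\|$ and $\|x_0-y_0\|\le3\kappa_j\|v\|\le\kappa_j$.

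Lemma 3 with $w=z_0$ and (4) now give $\|z_0-z_{k+1}\|\le(k+2)\kappa_j$. In step (c), the ratio of the initial residual to the tolerance is thus at most $4(k+2)^2/\sigma_j$. This is polynomial in $N$, because $j,k\le2^{10}N$. By Lemma 4, each step (c) costs $O((1+\ell/N)\log2\ell)$ evaluations. Each trial therefore costs $O(\ell\log2\ell)$. □

For the main theorems, put $z=\rho g(p)-Gp$ and
$$R_0=\max\Big\{1,\ r_1,\ \|a_1-p\|,\ \frac{\|z\|+\sup_n\varepsilon_n/\omega_n}{\nu}\Big\},\qquad R=40R_0.$$
The algorithm does not use these numbers.

**Theorem 7.** *Under (A1)–(A6), each iteration of Algorithm 1 takes finitely many operations. The sequences $\{a_n\}$ and $\{b_n\}\subset C$ converge strongly to the point $p\in F$ given by (2). Moreover, $r_n+\varepsilon_n\le R$ and $\|b_{n-1}-p\|\le R$ for all $n\ge1$.*

*Proof.* We have $u_{n-1}\in N_Cb_{n-1}$ and $\|A_nb_{n-1}+2^nu_{n-1}\|\le r_n+\varepsilon_n$. By Proposition 6(i), Step 2 terminates, and
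$$\|2^nv_n+b_n-c_n\|\le e_n:=(r_n+\varepsilon_n)/8.\tag{12}$$

For $b\in C$ and $u\in N_Cb$ we have $\langle Kb+u,b-p\rangle\ge\langle Kp,b-p\rangle\ge0$. Therefore
$$\langle M_nb+u,b-p\rangle\ge\frac12\sum_{i\le\ell_n}\lambda_i\|b-U_ib\|^2.\tag{13}$$
In particular $p$ lies in the set $\{x:\langle v_n,x-b_n\rangle\le0\}$, and $d_n$ is the projection of $c_n$ onto this set. With $h_n=\|c_n-d_n\|$, we get
$$\|d_n-p\|^2\le\|c_n-p\|^2-h_n^2.\tag{14}$$

We first prove the bounds. By (14),
$$\begin{aligned}\|a_{n+1}-p\|&\le\omega_n\rho t\|a_n-p\|+\omega_n\|z\|+(1-\omega_n\bar\rho)(\|a_n-p\|+\varepsilon_n)\\&\le(1-\nu\omega_n)\|a_n-p\|+\nu\omega_nR_0.\end{aligned}$$
Hence $\|a_n-p\|\le R_0$. Since $\varepsilon_n\le\omega_nR_0$, each of $\|c_n-p\|$, $\|d_n-p\|$ and $h_n$ is at most $2R_0$. Also
$$\|a_{n+1}-d_n\|=\omega_n\|\rho g(a_n)-Gd_n\|\le3\omega_nR_0.$$

If $v_n\neq0$, then (12) gives $h_n\ge\langle v_n,c_n-b_n\rangle/\|v_n\|\ge2^n\|v_n\|-e_n$. So in all cases
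$$2^n\|v_n\|\le h_n+e_n,\qquad\|b_n-c_n\|\le h_n+2e_n.\tag{15}$$
It follows that $\|b_n-a_{n+1}\|\le2h_n+2e_n+3\omega_nR_0$ and $\|b_n-p\|\le4R_0+2e_n$. The choice of $\ell_n$ and the inequality $\|b-U_ib\|\le2\|b-p\|$ give
$$2^{n+1}\|(M_{n+1}-M_n)b_n\|\le\tfrac12\omega_n\|b_n-p\|\le2\omega_nR_0+e_n.$$
Adding these estimates, we obtain
$$r_{n+1}\le4h_n+5e_n+5\omega_nR_0\le\tfrac58r_n+4h_n+6\omega_nR_0.\tag{16}$$
By induction, $r_n\le38R_0$. Since $\|b_{n-1}-p\|\le r_n+R_0$, both stated bounds follow.

Next we locate the weak cluster points. By (15), $v_n\to0$. By (13), $b_n-U_ib_n\to0$ for each $i$, and $\sum_{i\le\ell_n}\lambda_i(b_n-U_ib_n)\to0$. Thus $Kb_n+u_n\to0$ as well. By demiclosedness and the closedness of the graph of $K+N_C$, every weak cluster point of $\{b_n\}$ lies in $F$. By (2),
$$\limsup_{n\to\infty}\langle z,b_n-p\rangle\le0.\tag{17}$$

Finally, let $n$ be so large that $\omega_n\le1/4$. The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$, convexity and (14) give
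$$\begin{aligned}\|a_{n+1}-p\|^2&\le\omega_n\rho t\|a_n-p\|^2+(1-\omega_n\bar\rho)\|d_n-p\|^2+2\omega_n\langle z,a_{n+1}-p\rangle\\&\le(1-\nu\omega_n)\|a_n-p\|^2-\tfrac12h_n^2+3R_0\varepsilon_n+2\omega_n\langle z,b_n-p\rangle+2\omega_n\|z\|r_{n+1}.\end{aligned}$$
The last term is at most $r_{n+1}^2/1250+O(\omega_n^2)$. By (16) and convexity,
$$r_{n+1}^2\le\tfrac58r_n^2+86h_n^2+O(\omega_n^2),$$
and hence
$$\Big(\frac1{250}+\frac1{1250}\Big)r_{n+1}^2\le\frac34\cdot\frac{r_n^2}{250}+\frac12h_n^2+O(\omega_n^2).$$
So $V_n=\|a_n-p\|^2+r_n^2/250$ satisfies
$$V_{n+1}\le(1-\nu\omega_n)V_n+2\omega_n\langle z,b_n-p\rangle+o(\omega_n).$$
By (17) and Lemma 2, $V_n\to0$. Thus $a_n\to p$ and $\|b_{n-1}-a_n\|\le r_n\to0$. □

**Theorem 8.** *Assume (A1)–(A6), and let $K$ be of type $(\theta,\alpha)$ with constant $L$. Given $0<\delta\le1$, let $n_*$ be the first index with $r_n+\varepsilon_n\le2^n\delta$. Then $b=b_{n_*-1}\in C$ and $u=u_{n_*-1}\in N_Cb$ satisfy*
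$$\operatorname{fix}(b)\le R\sqrt\delta,\qquad \operatorname{res}(b)\le\|Kb+u\|\le\delta+\operatorname{fix}(b).\tag{18}$$
*They are computed with a total of at most*
$$c\big(LR^{\theta+\alpha}\delta^{-(1-\theta)}+(R/\delta)^{1/2}\big)\tag{19}$$
*projections onto $C$, where $c$ depends only on $\theta+\alpha$.*

*In particular, an $\varepsilon$-solution is obtained with $O(\varepsilon^{-2(1-\theta)})$ projections, and with $O(\varepsilon^{-(1-\theta)})$ projections if every $U_i=I$.*

*If $K$ is also $L'$-Lipschitz, then $K$ and each $U_i$ are evaluated $O(S\log^2S)$ times, where $S=(L'+2)R/\delta$.*

*Proof.* The index $n_*$ exists by Theorem 7, and $\|M_{n_*}b+u\|\le\delta$. By (13), the terms of $\operatorname{fix}(b)^2$ with $i\le\ell_{n_*}$ sum to at most $2\delta R$. The remaining weights sum to at most $2^{-n_*-3}\varepsilon_{n_*}\le\delta/8$. Hence
$$\operatorname{fix}(b)^2\le2\delta R+\delta R^2/2\le\delta R^2.$$
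The rest of (18) follows from (1) and $\|(M_{n_*}-K)b\|\le\operatorname{fix}(b)$.

Let $n<n_*$ and $r=r_n+\varepsilon_n$, so that $2^n\delta<r\le R$. We verify (3) for $A_n$. Fix $x,y\in H$ and $s\in(0,1]$, and put
$$d=\|x-y\|,\qquad m=\langle A_nx-A_ny,x-y\rangle,\qquad E=1+\frac d{sr}+\frac m{sr^2}.$$
The mapping $B=M_n-K$ is $\frac12$-ism. Each of $\langle Kx-Ky,x-y\rangle$ and $\langle Bx-By,x-y\rangle$ is at most $2^{-n}m$. Since $\theta+\alpha\le1$ and $E\ge1$,
$$\begin{aligned}\|A_nx-A_ny\|&\le L2^{n(1-\theta)}m^\theta d^\alpha+(2^{n+1}m)^{1/2}+d\\&\le\big(L2^{n(1-\theta)}r^{2\theta+\alpha-1}s^{\theta+\alpha}+(2^{n+1}s)^{1/2}+s\big)\,rE.\end{aligned}$$
As $2\theta+\alpha-1\le0$ and $r>2^n\delta$, condition (3) holds with
$$\beta=\min\{\theta+\alpha,\tfrac12\},\qquad\Lambda=L2^{n(\theta+\alpha)}\delta^{2\theta+\alpha-1}+3\cdot2^{n/2}.$$
Apply Proposition 6(ii), sum the two geometric series over $2^n<R/\delta$, and add the initial projection. This gives (19).

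For $0<\varepsilon\le1$, take $\delta=(\varepsilon/(2R))^2$ in general, and $\delta=\varepsilon$ if every $U_i=I$. The stated orders follow because $1-\theta\ge1/2$.

In the Lipschitz case, $A_n$ is $(1+2^n(L'+2))$-Lipschitz. Summing the bound of Proposition 6(iii) over $2^n<R/\delta$ gives the last assertion. □

**Remark 9.**

(1) For the ism mappings of [1], a common $\varepsilon$-solution costs $O(1/\varepsilon)$ projections. No rate is given in [1].

(2) The exponents do not depend on $\alpha$. For instance, a solvable monotone Hölder variational inequality needs only $O(1/\varepsilon)$ projections, however small the Hölder exponent is.

(3) The constants have not been optimized. We make no optimality claim for the number of evaluations.

## 4. Worst-Case Examples

An *$m$-projection method* knows $K$ and the $U_i$ completely and may use a random seed. It learns about $C$ only by requesting $P_C$ at $m$ points, and then it outputs a point of $H$. The requests and the output are arbitrary measurable functions of the seed and the previous answers. They need not be bounded or lie in any linear span.

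**Theorem 10.** *Let $(\theta,\alpha)$ be as in Definition 1, let $m\ge1$, and put $\mu_m=(480(m+2))^{-1/(1-\theta)}$. On $H=\ell^2$ there are a mapping $K$ of type $(\theta,\alpha)$ with constant $1$ and an orthogonal projection $U$ with the following property.*

*For every $m$-projection method there is a closed convex set $C$ such that $VI(C,K)\cap\operatorname{Fix}(U)$ meets the unit ball and, with probability at least $9/10$, the output $a$ satisfies*
$$\operatorname{res}(a)\ge\frac{\mu_m}{16},\qquad\max\{\operatorname{res}(a),\|a-Ua\|\}\ge\frac{\sqrt{\mu_m}}{128}.$$

*Proof.* Put $k=m+1$ and $\zeta=1-1/(4(k+1))$. Define $\mu,\sigma>0$ by
$$\sigma=\mu^\theta/120,\qquad\mu=\sigma(\zeta^{-1}-\zeta)/2.$$
Since $1-\zeta\le(\zeta^{-1}-\zeta)/2\le1$, we have $\mu_m\le\mu\le\sigma\le1/120$. Let $s_j=\frac12(1-\zeta^2)^{1/2}\zeta^{j-1}$ for $j\ge1$, so that $\sum s_j^2=1/4$.

*The mappings.* Write $H=X\oplus\mathbb R$ with $X=\ell^2\oplus\ell^2$, and let $J(x',x'')=(-x'',x')$ on $X$. Split the standard basis of $\ell^2$ into infinite sets $\mathcal B_1,\mathcal B_2$, and fix $e_0\in\mathcal B_1$. Let $Q$ be the orthogonal projection of $X$ that keeps the $\mathcal B_2$-coordinates of both components. Let $\Pi_s$ be the projection onto the ball of radius $s$ about $0$ in $X$. Put $\chi(s)=\min\{1,(3-s)_+\}$ and
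$$Wx=\chi(\|x\|)Jx+6(\Pi_3x-\Pi_1x).$$
Then $W=J$ on the unit ball, and $W=W\circ\Pi_3$.

The derivative of a radial mapping $x\mapsto\varphi(\|x\|)x/\|x\|$ is self-adjoint, with eigenvalues $\varphi'(s)$ and $\varphi(s)/s$ at $s=\|x\|$. So the first term of $W$ is $3$-Lipschitz, and its derivative is skew for $\|x\|<2$ and zero for $\|x\|>3$. The derivative of $\Pi_3-\Pi_1$ has eigenvalues in $[0,1]$, and in $[\frac12,1]$ when $2<\|x\|<3$. Integration along segments shows that $W$ is monotone and $9$-Lipschitz.

Let $\psi$ be the projection of $\mathbb R$ onto $[-1,1]$. Define
$$f=\frac{\sigma s_1}{\sqrt2\,\zeta}(e_0,0),\qquad K_0x=\mu\Pi_3x+\sigma Wx-f,\qquad h(x)=\sqrt\mu\,\big(\tfrac14-\|Q\Pi_3x\|\big)_+,$$
$$K(x,y)=\big(K_0x,\ \tfrac18\psi(y-h(x))\big),\qquad U(x,y)=(x,0).$$

We check the type of $K$. Take two points of $H$ at distance $d$, and let $\Delta$ denote differences between values at these points. Put $e=\|\Delta\Pi_3x\|$, $q=\Delta\psi(y-h(x))$ and $\Gamma=\langle\Delta K,\Delta(x,y)\rangle$. We have $|\Delta h|\le\sqrt\mu\,e$, and so
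$$q\,\Delta y\ge q^2+q\,\Delta h\ge\tfrac12q^2-\tfrac12\mu e^2.$$
Also $\langle\Delta K_0,\Delta x\rangle\ge\mu e^2$. Hence $\Gamma\ge\mu e^2/2+q^2/16\ge0$. Therefore
$$e\le\min\{(2\Gamma/\mu)^{1/2},d,6\},\qquad |q|/8\le\tfrac12\min\{\Gamma^{1/2},d,1\}.$$
Take geometric means with weights $2\theta$, $\alpha$ and $1-2\theta-\alpha$. This gives
$$\|\Delta K\|\le10\sigma e+|q|/8\le\big(60\sigma\mu^{-\theta}+\tfrac12\big)\Gamma^\theta d^\alpha=\Gamma^\theta d^\alpha.$$

*The set.* Below we choose distinct vectors $e_1,\dots,e_k\in\mathcal B_1\setminus\{e_0\}$ and $e_{k+1},e_{k+2},\ldots\in\mathcal B_2$. For any such choice, the vectors $w_j=(e_{j-1},e_j)/\sqrt2$, $j\ge1$, are orthonormal. Let $Y$ be their closed span. Put $\delta_0=\mu/64$ and $\xi=\delta_0^2/(2\sum_js_j)$. For $1\le i\le\infty$, define
$$\Phi_i(x)=\|x\|^2-\sum_{j\le i}\big(|\langle x,w_j\rangle|-\xi\big)_+^2,\qquad C_i=\{x\in X:\Phi_i(x)\le\delta_0^2\}.$$
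We take $C=C_\infty\times\mathbb R$.

The subtracted sum is the squared distance to a closed convex set, so $\Phi_i$ is differentiable. The function $s^2-(|s|-\xi)_+^2$ is convex and lies between $0$ and $2\xi|s|$. Hence $\Phi_i$ is convex, and $C_i$ is a closed convex set lying within distance $\delta_0$ of the closed span of $\{w_j:j\le i\}$. Moreover, $x^\circ=\sum_js_jw_j\in C_\infty$.

*The solution.* Let $\bar Kx=\mu x+\sigma Jx-f$. With $s_0=0$, we have $\langle Jx^\circ,w_j\rangle=(s_{j+1}-s_{j-1})/2$. The choices of $\mu$ and $f$ therefore give $\bar Kx^\circ\perp Y$. Also $\|\bar Kx^\circ\|\le1$. The solution $x^*$ of the strongly monotone problem $VI(C_\infty,\bar K)$ thus satisfies
$$\mu\|x^*-x^\circ\|^2\le\langle\bar Kx^\circ,x^\circ-x^*\rangle\le\delta_0,$$
so $\|x^*-x^\circ\|\le1/8$.

Since $Qw_j=w_j$ for $j\ge k+2$, we have $\|Qx^\circ\|\ge\zeta^{k+1}/2\ge3/8$. Hence
$$\|x^*\|\le5/8,\qquad\|Qx^*\|\ge1/4.\tag{20}$$
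It follows that $K_0x^*=\bar Kx^*$ and $h(x^*)=0$. So $(x^*,0)\in VI(C,K)\cap\operatorname{Fix}(U)$.

*Hiding the solution.* Append the request $a-Ka$ to the method, so that it makes $k$ requests. Consider the simulated run in which request $i$ is answered by the projection onto $C_i\times\mathbb R$. The $X$-component $x_i$ of request $i$ then depends only on the seed and on $e_1,\dots,e_{i-1}$.

We choose the $e_j$ inductively. Once $e_1,\dots,e_{j-1}$ are fixed, so are the random vectors $x_i$ with $i\le\min\{j,k\}$. Their coordinates along distinct basis vectors tend to zero pointwise, and hence in probability. So we can choose a new $e_j$ in the prescribed set such that, with probability at least $1-2^{-j}/10$,
$$|\langle x_i,(e_j,0)\rangle|<\xi/2\quad\text{and}\quad|\langle x_i,(0,e_j)\rangle|<\xi/2\qquad(i\le\min\{j,k\}).$$
With probability at least $9/10$, we then have
$$|\langle x_i,w_j\rangle|<\xi\qquad(i\le k,\ j>i).\tag{21}$$

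Assume (21), and let $\bar x=P_{C_i}x_i$. Since $\Phi_i(0)<\delta_0^2$, there is a multiplier $\lambda\ge0$ with
$$x_i-\bar x=\lambda\nabla\Phi_i(\bar x),\qquad\lambda(\Phi_i(\bar x)-\delta_0^2)=0.$$
For $j>i$ this gives $\langle\bar x,w_j\rangle=\langle x_i,w_j\rangle/(1+2\lambda)$, which has modulus less than $\xi$. So $\Phi_i$ and $\Phi_\infty$ have the same value and gradient at $\bar x$, and therefore $\bar x=P_{C_\infty}x_i$. By induction on $i$, the true run coincides with the simulated one.

Write $a=(x,y)$. The last answer shows that $\hat x=P_{C_\infty}(x-K_0x)$ lies in $C_k$. Since $Qw_j=0$ for $j\le k$,
$$\|Q\hat x\|\le\delta_0\le1/64.\tag{22}$$

*The residuals.* We have
$$\operatorname{res}(a)\ge\max\big\{\|x-\hat x\|,\ \tfrac18|\psi(y-h(x))|\big\}.$$
The vector $v=x-\hat x-K_0x+K_0\hat x$ belongs to $K_0\hat x+N_{C_\infty}\hat x$, and $\|v\|\le2\|x-\hat x\|$. By (20) and (22), $\|\hat x-x^*\|\ge1/8$.

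Let $w$ be the unit vector in the direction of $\hat x-x^*$. The point $x^*+w/8$ lies in the unit ball and on the segment from $x^*$ to $\hat x$. By monotonicity of $N_{C_\infty}$ and of $K_0$,
$$\|v\|\ge\langle K_0\hat x-K_0x^*,w\rangle\ge\langle K_0(x^*+w/8)-K_0x^*,w\rangle=\mu/8.$$
Thus $\operatorname{res}(a)\ge\mu/16$.

For the second inequality we may assume $\operatorname{res}(a)\le1/16$. Then (22) gives $\|Q\Pi_3x\|\le\|Qx\|\le1/8$, so $h(x)\ge\sqrt\mu/8$. Either $\|a-Ua\|=|y|\ge\sqrt\mu/16$, or $|y-h(x)|\ge\sqrt\mu/16$. In the latter case $\operatorname{res}(a)\ge\sqrt\mu/128$. □

**Corollary 11.** *Fix $(\theta,\alpha)$ as in Definition 1. Consider the problems in $\ell^2$ for which $K$ is of type $(\theta,\alpha)$ with constant $1$, the $U_i$ are nonexpansive, and $F$ meets the unit ball. Let $m(\varepsilon)$ be the least $m$ such that some $m$-projection method finds an $\varepsilon$-solution of each such problem with probability at least $1/2$. Then, as $\varepsilon\to0$,*
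$$m(\varepsilon)=\Theta\big(\varepsilon^{-2(1-\theta)}\big).$$
*For the subclass in which every $U_i=I$, the order is $\Theta(\varepsilon^{-(1-\theta)})$. Algorithm 1, with a single choice of parameters, attains these orders for all types.*

*Proof.* The lower bounds follow from Theorem 10, with all $U_i=U$ in the first case and all $U_i=I$ in the second.

For the upper bounds take $a_0=a_1=0$, $g=0$, $t=0$, $G=I$, $\rho=\bar\rho=1$, $\omega_n=1/(n+1)$ and $\varepsilon_n=\omega_n^2$. Then $p=P_F0$ and $\|p\|\le1$. Definition 1 gives $\|Ka-Kb\|\le\max\{1,\|a-b\|\}$. Hence $\|b_0-p\|\le2$, $\|b_0\|\le3$ and $\|M_1b_0+u_0\|\le10$. So $R_0\le23$, and Theorem 8 applies uniformly over the class. □

## 5. Applications

### 5.1. Application to Convex Minimization Problems

**Theorem 12.** *Let $\varphi:H\to\mathbb R$ be convex and differentiable, with $q$-Hölder gradient for some $0<q\le1$, and suppose that $\varphi$ attains its minimum on $C$. Assume (A4)–(A6), and run Algorithm 1 with $K=\nabla\varphi$ and all $U_i=I$. Then $\{b_n\}$ converges strongly to a minimizer. For $0<\varepsilon\le1$, after $O(\varepsilon^{-1/(1+q)})$ projections the algorithm has found $b\in C$ with*
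$$\operatorname{dist}(0,\nabla\varphi(b)+N_Cb)\le\varepsilon,\qquad\varphi(b)-\min_C\varphi\le R\varepsilon.$$

*Proof.* By the Hölder form of the Baillon–Haddad theorem [26, Chapter 18], there is $\tau>0$ with
$$\langle Ka-Kb,a-b\rangle\ge\tau\|Ka-Kb\|^{1+1/q}\qquad(a,b\in H).$$
So $K$ is of type $(q/(1+q),0)$. Apply Theorems 7 and 8 with $\delta=\varepsilon$, and use $\varphi(b)-\varphi(p)\le\langle Kb+u,b-p\rangle$. □

For comparison, Nesterov's universal fast gradient method [30] reaches accuracy $\varepsilon$ in function value with $O(\varepsilon^{-2/(1+3q)})$ evaluations and projections. Our exponent for projections is smaller whenever $q<1$.

### 5.2. Application to Signal Processing Problems

Let $y$ be a noisy observation of $Pa$, where $P$ is a matrix and $a$ is a sparse signal. For $0<q\le1$ and $l>0$, consider
$$\min\Big\{\frac1{1+q}\sum_i|(Pa-y)_i|^{1+q}:\ \|a\|_1\le l\Big\}.$$
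The case $q=1$ is the model in [1]. Smaller $q$ reduces the influence of outliers, but the gradient is then in general neither Lipschitz nor ism. It is $q$-Hölder, so Theorem 12 gives convergence to a minimizer, and residual $\varepsilon$ after $O(\varepsilon^{-1/(1+q)})$ projections onto the $\ell^1$-ball.

## 6. Conclusion

For consistent problems of type $(\theta,\alpha)$ in $\ell^2$, the minimum number of projections has order $\varepsilon^{-2(1-\theta)}$, and order $\varepsilon^{-(1-\theta)}$ without fixed point constraints. One inertial viscosity algorithm attains all these orders without knowing the type. It also converges strongly for every monotone mapping that is uniformly continuous on bounded sets. We leave open whether one method can simultaneously attain the optimal numbers of projections and of evaluations for every type.
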